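\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{o}_{p}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ADR}{\widehat{R}^{\mathrm{ADR}}_T}
\newcommand{\MADR}{\widetilde{R}^{\mathrm{MADR}}_T}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\title{A Short Proof of Asymptotic Normality for the Adaptive Doubly Robust
Estimator under a Converging Average Logging Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{adaptive experiments}, the rule that assigns actions (the logging
policy) is revised as data arrive and may never settle. \citet{Kato2021} states
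that the adaptive doubly robust (ADR) estimator of a \emph{mean outcome} is
still asymptotically normal if the \emph{average logging policy} converges. This
paper gives a proof made of one identity for the bias and one telescoping sum
for the characteristic function. It uses no martingale limit theorem. The
printed statement needs a correction: its original proof relies on two unlisted
conditions, and we show by counterexamples that it is false if either is
omitted. Under the printed assumptions alone, we prove asymptotic normality
after subtracting an explicit remainder. Under the two conditions, the remainder
is negligible, and the original conclusion follows. The same argument covers the
modified ADR estimator.
\end{abstract}

\section{Introduction}
Average treatment effects \citep{Robins1994} and off-policy values
\citep{Dudik2011} are both weighted \emph{mean outcomes} of actions. We consider
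inference on such a quantity after an adaptive experiment of $T$ periods. Each
action is drawn from a \emph{logging policy} that depends on the earlier
observations, so the central limit theorem (CLT) for independent samples is
unavailable.

Normal limits have been obtained by letting the logging policy converge
\citep{Laan2008,Kato2020}, by sampling in batches \citep{Hahn2011}, and by
standardizing each score \citep{Luedtke2016}. \citet[Theorem~4.1]{Kato2021}
instead asks for convergence of the time average of the logging policies, which
admits oscillating and deterministic designs. The proof occupies two long
appendices. The first compares the adaptive doubly robust (ADR) estimator with
an oracle estimator by expanding variances and covariances. The second verifies
the conditions of a martingale CLT for the oracle estimator, using a martingale
law of large numbers.

This paper replaces both appendices with a direct argument. We center each score
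at its conditional mean. Its conditional variance is then, up to a vanishing
error, an \emph{affine} function of the current logging policy. We compensate
the characteristic function by this affine function. One telescoping sum gives
the normal limit, and the compensators add up to a function of the average
policy alone. The only result on weak convergence that we need, besides
Slutsky's lemma, is L\'evy's continuity theorem.

However, the theorem cannot be proved exactly as printed, because in that form
it is false. The original proof averages $\op(t^{-1/2})$ terms as if they were
deterministic, and it bounds a certain ratio of probabilities by a constant.
Neither step follows from the listed assumptions. We record these two steps as
Conditions~(S) and~(B), prove the theorem with no other addition, and show that
neither condition can be dropped.

\paragraph{Organization of this paper.}
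Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:prelim} recalls
the estimator and earlier work. Section~\ref{sec:main} states the theorem, whose
complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:counter} gives
the counterexamples. Section~\ref{sec:discuss} compares the proof with earlier
ones.

\section{Problem Setting}
\label{sec:problem}
We use the model of \citet{Kato2021} in lighter notation.

\subsection{Data-Generating Process}
At period $t$, we observe a covariate $X_t\in\mathcal{X}$, an action
$A_t\in\mathcal{A}=\{1,\dots,K\}$, and the outcome $Y_t=Y_t(A_t)$, where
$Y_t(a)$ is the potential outcome of action $a$. Let $\Omega_{t-1}$ collect the
observations before period $t$. Given $\Omega_{t-1}$, the covariate has a fixed
law $P$. Given also $X_t=x$, action $a$ is chosen with probability
$\pi_t(a,x)\in[0,1]$, where the \emph{logging policy} $\pi_t$ is determined by
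$\Omega_{t-1}$. Given also $A_t=a$, the outcome has a law depending only on
$(a,x)$, with mean $f^*(a,x)$ and variance $v^*(a,x)$.

\begin{remark}[Unconfoundedness]
The last property is the only consequence of unconfoundedness and of the time
invariance of the potential outcomes that we use.
\end{remark}

\subsection{Parameter of Interest}
For an \emph{evaluation weight} $w:\mathcal{A}\times\mathcal{X}\to\mathbb{R}$,
written $\pi^{\mathrm{e}}$ by \citet{Kato2021}, the target is
\[
R=\int m(x)\,P(dx),\qquad m(x)=\sum_{a=1}^K w(a,x)f^*(a,x).
\]

\begin{assumption}
\label{a:outcome}
The potential outcomes are bounded by a constant.
\end{assumption}

\paragraph{Notations.}
We write $\E_{t-1}=\E[\,\cdot\mid\Omega_{t-1}]$, and $X\sim P$ is a draw
independent of the data. Random functions are jointly measurable. For a possibly
random function $\mu$ of $(a,x)$, let
\[
\langle\mu\rangle=\sum_{a=1}^K\int\mu(a,x)\,P(dx),\qquad
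\|\mu\|_a=\Big(\int\mu(a,x)^2\,P(dx)\Big)^{1/2},
\]
with the history held fixed. The letter $C$ denotes nonrandom constants that do
not depend on $t$ or $T$. The law $\mathcal{N}(0,0)$ is the point mass at zero.

\section{Preliminaries}
\label{sec:prelim}

\subsection{ADR Estimator for Dependent Samples}
Let $f_t$ estimate $f^*$, and let $g_t>0$ estimate the average logging policy.
Both are computed from $\Omega_{t-1}$; they are $\hat f_{t-1}$ and
$\hat g_{t-1}$ in \citet{Kato2021}. The ADR estimator is
\[
\ADR=\frac1T\sum_{t=1}^T\phi_t(g_t,f_t),\qquad
\phi_t(g,f)=\frac{w(A_t,X_t)}{g(A_t,X_t)}\big(Y_t-f(A_t,X_t)\big)
+\sum_{a=1}^K w(a,X_t)f(a,X_t).
\]
We write $\delta_t=f^*-f_t$ for the regression error.

\begin{assumption}
\label{a:bounded}
The functions $f_t$ and $w/g_t$ are bounded by a constant, uniformly in $t$.
\end{assumption}

\paragraph{Semiparametric efficiency bound.}
For independent samples from a fixed policy $\alpha$, the efficiency bound for
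$R$ is
\[
\Psi(\alpha)=\langle w^2v^*/\alpha\rangle+\operatorname{Var}\big(m(X)\big).
\]

\subsection{Related Work}
Fitting the nuisance functions on past data, and splitting the error into a
martingale and a conditional bias, follows \citet{Laan2014}.
\citet{KatoMcAlinnYasui2021} analyze the ADR estimator under a converging
policy, again through an oracle estimator. For a known, converging policy,
\citet{Cook2024} apply a martingale CLT stated in terms of conditional variances
directly to the estimated scores. We also work with the estimated scores.

The closest later work is \citet{Zhang2025}, who weight by the known average
policy in a targeted estimator. Their proof combines a martingale CLT with two
equicontinuity results under entropy conditions. Like
\citet[Appendix~C]{Kato2021}, they use the linearity of conditional moments in
the policy, and we borrow this observation. \citet{Armstrong2022} and
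\citet{Li2026} give efficiency bounds for sequential designs. These later
results do not contain the theorem considered here, and we know of no proof of
it other than the original.

The compensated characteristic function is a classical device from proofs of the
martingale CLT; see \citet{Brown1971} and \citet[Section~35]{Billingsley1995}.
\citet{Bibaut2020} showed that rates in probability need not pass to Ces\`aro
means. Our first counterexample places their construction in the present model.

\section{ADR Estimator under a Converging Average Logging Policy}
\label{sec:main}

\subsection{Assumptions on the Average Logging Policy}
Let $\bar\pi_t=\frac1t\sum_{s=1}^t\pi_s$ and $\rho_t=\pi_t/\bar\pi_t$, with
$0/0=0$. Then $\pi_t=\rho_t\bar\pi_t$ and $0\le\rho_t\le t$.

\begin{assumption}
\label{a:average}
There is a nonrandom policy $\alpha>0$ such that $w/\alpha$ is bounded and
$\bar\pi_t(a,x)\pto\alpha(a,x)$ for every $(a,x)$.
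\end{assumption}

\begin{assumption}
\label{a:consistent}
For every $a$, $\|g_t-\alpha\|_a\pto0$ and $\|\delta_t\|_a\pto0$.
\end{assumption}

\begin{assumption}
\label{a:rate}
$r_t:=\sum_{a}\big(\|\bar\pi_t-\alpha\|_a+\|g_t-\alpha\|_a\big)\|\delta_t\|_a
=\op(t^{-1/2})$.
\end{assumption}

\begin{assumption}
\label{a:fluct}
For every $a$,
$\frac1T\sum_{t=1}^T\int\big[w(\rho_t-1)\delta_t\big](a,x)\,P(dx)=\op(T^{-1/2})$.
\end{assumption}

Assumptions~\ref{a:outcome}--\ref{a:fluct} are the printed hypotheses of
\citet[Theorem~4.1]{Kato2021}. They consist of Assumptions~2.1, 3.2, 3.3, 4.1
and~4.2 of that paper and the convergence of $\bar\pi_t$ assumed throughout its
Section~4. Step~2 of its Appendix~B also uses the following two conditions.
\begin{description}
\item[(S)] $\frac1T\sum_{t=1}^Tr_t=\op(T^{-1/2})$.
\item[(B)] There is an almost surely finite random variable $\kappa$ such that
$|w|\rho_t/g_t\le\kappa$ for all $t$, $a$, and $x$.
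\end{description}
There, (S) is asserted to follow from Assumption~\ref{a:rate}, and (B) enters
when the factor $w\pi_t/(g_t\bar\pi_t)$ is replaced by a constant.

\begin{remark}[Sufficient conditions]
Condition~(S) holds if the rate in Assumption~\ref{a:rate} holds in mean or
almost surely \citep[Propositions~2 and~3]{Bibaut2020}. Because
$\rho_t\le\min(t,1/\bar\pi_t)$, Condition~(B) holds under
Assumption~\ref{a:bounded} if $\liminf_t\inf_{a,x}\bar\pi_t(a,x)>0$ almost
surely. Neither condition requires $\pi_t$ to converge or to be positive.
\end{remark}

\subsection{Asymptotic Normality of the ADR Estimator}
\label{sec:proof}

\begin{theorem}[Asymptotic normality of the ADR estimator]
\label{thm:main}
Let Assumptions~\ref{a:outcome}--\ref{a:consistent} and~\ref{a:fluct} hold, and
put
\[
D_T=\frac1T\sum_{t=1}^T
\Big\langle\frac{w\rho_t}{g_t}\,(\bar\pi_t-g_t)\,\delta_t\Big\rangle .
\]
Then $\sqrt T\big(\ADR-R-D_T\big)\dto\mathcal{N}(0,\Psi(\alpha))$. If
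\textup{(S)} and \textup{(B)} also hold, then
\[
\sqrt T\big(\ADR-R\big)\dto\mathcal{N}\big(0,\Psi(\alpha)\big).
\]
\end{theorem}

To prove the theorem, let $\psi_t=\phi_t(g_t,f_t)-R$, $b_t=\E_{t-1}\psi_t$, and
$\xi_t=\psi_t-b_t$. These variables are uniformly bounded by
Assumptions~\ref{a:outcome}--\ref{a:average}, since $|w|\le|w/\alpha|$. We have
\begin{equation}
\label{eq:split}
\sqrt T\big(\ADR-R\big)=\frac1{\sqrt T}\sum_{t=1}^Tb_t+M_T,\qquad
M_T=\frac1{\sqrt T}\sum_{t=1}^T\xi_t .
\end{equation}
Lemmas~\ref{lem:bias} and~\ref{lem:normal} treat the two terms in turn.

\begin{lemma}
\label{lem:bias}
Under Assumptions~\ref{a:outcome}--\ref{a:average} and~\ref{a:fluct},
$\frac1T\sum_{t=1}^Tb_t=D_T+\op(T^{-1/2})$. If \textup{(S)} and \textup{(B)}
also hold, then $D_T=\op(T^{-1/2})$.
\end{lemma}

\begin{proof}
Integrating over $Y_t$, $A_t$, and $X_t$, and using $R=\langle wf^*\rangle$,
gives
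\begin{equation}
\label{eq:bias}
b_t=\Big\langle w\Big(\frac{\pi_t}{g_t}-1\Big)\delta_t\Big\rangle .
\end{equation}
Since $\pi_t/g_t-1=(\rho_t-1)+\rho_t(\bar\pi_t-g_t)/g_t$, the first claim
follows from Assumption~\ref{a:fluct}. Under (B), the Cauchy--Schwarz and
triangle inequalities give $|D_T|\le\frac{\kappa}{T}\sum_{t=1}^Tr_t$, which is
$\op(T^{-1/2})$ by (S).
\end{proof}

\begin{lemma}
\label{lem:normal}
Under Assumptions~\ref{a:outcome}--\ref{a:consistent},
$M_T\dto\mathcal{N}(0,\Psi(\alpha))$.
\end{lemma}

\begin{proof}
For a policy $\pi$, define
\[
V(\pi)=\big\langle\pi\,(w/\alpha)^2v^*\big\rangle
+\operatorname{Var}\big(m(X)\big).
\]
The map $V$ is bounded and affine, and $V(\alpha)=\Psi(\alpha)$.

\medskip\noindent
\emph{Step~1: The conditional variance is close to $V(\pi_t)$.}
Let $\psi_t^*=\phi_t(\alpha,f^*)-R$. This is $m(X_t)-R$ plus a weighted residual
that has mean zero given $(\Omega_{t-1},X_t,A_t)$. Hence $\E_{t-1}\psi_t^*=0$
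and $\E_{t-1}[(\psi_t^*)^2]=V(\pi_t)$. In particular,
$\xi_t-\psi_t^*=(\psi_t-\psi_t^*)-\E_{t-1}[\psi_t-\psi_t^*]$. By boundedness,
\begin{equation}
\label{eq:var}
\E\big|\E_{t-1}[\xi_t^2]-V(\pi_t)\big|
\le C\,\E|\psi_t-\psi_t^*|\le C\varepsilon_t,\qquad
\varepsilon_t:=\E\Big\langle\Big|\frac w{g_t}-\frac w\alpha\Big|
+|\delta_t|\Big\rangle .
\end{equation}
Assumption~\ref{a:consistent} gives
$\E\min(1,|g_t-\alpha|(a,X))\le\E\min(1,\|g_t-\alpha\|_a)\to0$. Thus
$g_t(a,X)\pto\alpha(a,X)>0$, and likewise $\delta_t(a,X)\pto0$. Bounded
convergence now gives $\varepsilon_t\to0$.

\medskip\noindent
\emph{Step~2: A telescoping sum.}
Fix $\theta\in\mathbb{R}$, on which constants may now depend. For $t\le T$, let
\[
z_t=\frac{i\theta\xi_t}{\sqrt T}+\frac{\theta^2V(\pi_t)}{2T},\qquad
L_t=\exp(z_1+\dots+z_t),\qquad L_0=1 .
\]
Then $L_t$ is a function of $\Omega_t$ and $|L_t|\le C$. By Taylor's formula,
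with a uniform nonrandom bound on the remainder,
\[
L_t-L_{t-1}=L_{t-1}\Big\{\frac{i\theta\xi_t}{\sqrt T}
+\frac{\theta^2}{2T}\big(V(\pi_t)-\xi_t^2\big)+\mathrm{O}(T^{-3/2})\Big\}.
\]
Conditioning on $\Omega_{t-1}$ removes the first term, and \eqref{eq:var} bounds
the second. Summing over $t$ gives
$|\E L_T-1|\le C\big(\frac1T\sum_{t=1}^T\varepsilon_t+T^{-1/2}\big)$. On the
other hand, because $V$ is affine,
\[
L_T=e^{i\theta M_T}\,e^{\theta^2V(\bar\pi_T)/2},\qquad
|V(\bar\pi_T)-\Psi(\alpha)|\le C\langle|\bar\pi_T-\alpha|\rangle .
\]
The exponential is Lipschitz on bounded sets, so
\begin{equation}
\label{eq:cf}
\Big|\E e^{i\theta M_T}-e^{-\theta^2\Psi(\alpha)/2}\Big|
\le C\Big(\frac1{\sqrt T}+\frac1T\sum_{t=1}^T\varepsilon_t
+\E\langle|\bar\pi_T-\alpha|\rangle\Big).
\end{equation}
The second term on the right tends to zero by Step~1. The third does so by
Assumption~\ref{a:average}, Fubini's theorem, and bounded convergence. L\'evy's
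continuity theorem completes the proof.
\end{proof}

Theorem~\ref{thm:main} follows from \eqref{eq:split}, the two lemmas, and
Slutsky's lemma.

\subsection{Asymptotic Normality of the Modified ADR Estimator}
The modified estimator $\MADR$ of \citet{Kato2021} stops updating the regression
after $u=u(T)$ observations; that is, it uses $f_{\min(t,u+1)}$ in place of
$f_t$. The same proof gives Theorem~4.2 of that paper, without its second rate
condition~(4.6). We make explicit the requirement $u\to\infty$, which is what
makes the frozen regression consistent.

\begin{theorem}[Asymptotic normality of the modified ADR estimator]
\label{thm:madr}
Let Assumptions~\ref{a:outcome}--\ref{a:consistent} hold. Let the integers
$u=u(T)$ satisfy $u\to\infty$ and $u/\sqrt T\to0$, and put $n=T-u-1$ and
$H_T=\frac1n\sum_{t=u+1}^T\pi_t/g_t$. If
$\|H_T-1\|_a\|\delta_{u+1}\|_a=\op(T^{-1/2})$ for every $a$, then
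$\sqrt T\big(\MADR-R\big)\dto\mathcal{N}(0,\Psi(\alpha))$.
\end{theorem}

\begin{proof}
For each $T$, \eqref{eq:split}, \eqref{eq:bias}, and \eqref{eq:cf} hold with
$\delta_{\min(t,u+1)}$ in place of $\delta_t$ and with the same constants. This
increases $\frac1T\sum_t\varepsilon_t$ by at most
$\E\langle|\delta_{u+1}|\rangle\to0$, so $M_T$ has the same limit. By
\eqref{eq:bias} and the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^Tb_t=\mathrm{O}(u)+n\big\langle w(H_T-1)\delta_{u+1}\big\rangle
-\langle w\delta_{u+1}\rangle=\op(\sqrt T).\qedhere
\]
\end{proof}

\section{Counterexamples}
\label{sec:counter}
This section is not needed for the proofs above. It shows that (S) and (B) were
not added for the convenience of our method.

\begin{proposition}
\label{prp:counter}
For each of \textup{(S)} and \textup{(B)}, there is a model that satisfies
Assumptions~\ref{a:outcome}--\ref{a:fluct} and the other condition, and in which
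$\sqrt T\big(\ADR-R\big)\pto+\infty$.
\end{proposition}

In both models, $K=2$ and the potential outcomes are fair signs independent of
the covariates, so $f^*=0$. We set $f_t(2,\cdot)=0$, so that action~$2$
contributes nothing to $b_t$, $r_t$, or Assumption~\ref{a:fluct}. We specify
$\pi_t$, $\alpha$, and $g_t$ at $a=1$ and give action~$2$ the complementary
probabilities. By \eqref{eq:split} and Lemma~\ref{lem:normal}, it suffices to
check the hypotheses and show that $T^{-1/2}\sum_{t\le T}b_t\pto+\infty$.

\subsection{A Constant Logging Policy without Condition (S)}
We adapt \citet[Proposition~1]{Bibaut2020}. Let $P$ be uniform on $(0,1)$,
$w(1,\cdot)=1$, $w(2,\cdot)=-1$, and $\pi_t=\alpha=1/2$. Let $I_1=0$ and
$I_t=\ind[X_{t-1}\le t^{-1/4}]$ for $t\ge2$. Define
\[
f_t(1,\cdot)=-I_t,\qquad g_t(1,\cdot)=\tfrac12-\tfrac14I_t .
\]
Assumptions~\ref{a:outcome}--\ref{a:average} are immediate. Both estimators are
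exact with probability at least $1-t^{-1/4}$, so
Assumptions~\ref{a:consistent} and~\ref{a:rate} hold. Since $\rho_t=1$,
Assumption~\ref{a:fluct} holds, and so does (B) with $\kappa=4$.

However, \eqref{eq:bias} gives $b_t=I_t$. These indicators are independent.
Their sum up to $T$ has mean asymptotic to $\frac43T^{3/4}$ and variance at most
its mean. By Chebyshev's inequality, $T^{-3/4}\sum_{t\le T}b_t\pto4/3$.

\subsection{A Fluctuating Logging Policy without Condition (B)}
Let $x=(x_1,x_2,x_3)$ be uniform on $(0,1)^2\times\{-1,1\}$. As in systematic
sampling \citep{Madow1949}, put
\[
\sigma_t(x)=\lfloor tx_1+x_2\rfloor-\lfloor(t-1)x_1+x_2\rfloor\in\{0,1\}.
\]
Then $\int_0^1\sigma_t\,dx_2=x_1$ and $|\sum_{s\le t}\sigma_s-tx_1|\le1$. Let
$J_t=\{x:\sigma_t(x)=1,\ x_1\le t^{-1/5}\}$ and $J_t^+=J_t\cap\{x_3=1\}$, so
that $P(J_t)=2P(J_t^+)=t^{-2/5}/2$. Set $w(2,\cdot)=0$, and at $a=1$ define
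\[
w=\alpha=x_1,\qquad \pi_t=\frac{x_1+\sigma_t}{2},\qquad
f_t=-x_3\ind_{J_t},\qquad g_t=\frac{x_1}{1+\ind_{J_t^+}} .
\]
We have $|w/g_t|\le2$, $|\bar\pi_t-\alpha|\le1/t$,
$\|\delta_t\|_a\le t^{-1/5}$, and $\|g_t-\alpha\|_a\le t^{-2/5}$. Hence
$r_t\le2t^{-3/5}$, and Assumptions~\ref{a:outcome}--\ref{a:rate} and (S) hold.
Assumption~\ref{a:fluct} holds because its integrand is odd in $x_3$.

At $a=1$, the integrand in \eqref{eq:bias} equals
$(\pi_t-w)\delta_t+\pi_t\ind_{J_t^+}$. The first term is odd in $x_3$, and
$\pi_t\ge1/2$ on $J_t^+$. Therefore $b_t\ge t^{-2/5}/8$, and
$T^{-1/2}\sum_{t\le T}b_t\ge T^{1/10}/8$. This proves
Proposition~\ref{prp:counter}.

\section{Discussion}
\label{sec:discuss}
First, we explain where the proof saves work. The original argument controls
three martingales: the oracle scores, their centered squares, and the centered
differences between estimated and oracle scores. Our argument has one, and the
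oracle score appears only in the single-period estimate \eqref{eq:var}. The
related proofs of \citet{Cook2024} and \citet{Zhang2025} invoke general
martingale CLTs. Here Step~2 proves the required limit outright. It needs no
truncation or stopping time, because the scores and $V$ are bounded.

Second, the proof separates the roles of the assumptions.
Lemma~\ref{lem:normal} uses no rate of convergence, no positivity of $\pi_t$,
and no uniform lower bound on $\alpha$, and it allows $\Psi(\alpha)=0$.
Assumption~\ref{a:fluct}, (S), and (B) serve only to show that
$\sum_{t\le T}b_t=\op(\sqrt T)$. They cannot simply be replaced by the printed
hypotheses, but any other route to this bound will do, as
Theorem~\ref{thm:madr} illustrates.

\section{Conclusion}
Asymptotic normality of the ADR estimator under a converging average logging
policy follows from the bias identity \eqref{eq:bias} and the telescoping bound
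\eqref{eq:cf}. The printed assumptions give the normal limit up to the remainder
$D_T$. The two conditions implicit in the original proof remove that remainder,
and the statement fails if either one is omitted.

\end{document}
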